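# Decomposing Tensors into Incoherent Tight Frames of Polynomial Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the rank of a symmetric tensor can be if the tensor power method is to find its generators and nothing else. For every even order $d\ge4$ and every $0<\varepsilon\le1/10$ we construct, for infinitely many $n$, a unit norm tight frame in $\mathbb R^n$ with coherence at most $n^{-1/2+\varepsilon}$ and with $N\ge n^{1+c\varepsilon d}$ vectors, where $c>0$ is a small absolute constant. Its tensor has rank $N$ and, up to sign, exactly $N$ robust eigenvectors, one polynomially close to each frame vector. The power method converges to one of them from almost every starting point. For fixed $\varepsilon$, the linear growth of the exponent in $d$ is best possible.

## 1 Introduction

Let $S^d(\mathbb R^n)$ be the space of symmetric tensors of order $d$ and dimension $n$. The *rank* of $T\in S^d(\mathbb R^n)$ is the least $N$ for which one can write $T=\sum_{i=1}^N\lambda_iv_i^{\otimes d}$. Contracting $T$ with $d-1$ copies of a vector $x$ gives
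$$T\cdot x^{d-1}=\sum_i\lambda_i\langle v_i,x\rangle^{d-1}v_i .$$
A unit vector $x$ is an *eigenvector* if this is a multiple of $x$. The *tensor power method* iterates the map
$$\phi(x)=\frac{T\cdot x^{d-1}}{\|T\cdot x^{d-1}\|},$$
and an eigenvector is *robust* if it attracts every orbit that starts near it.

Suppose that the $v_i$ are orthonormal, the weights are positive, and $d\ge3$. Then the robust eigenvectors are the generators $v_i$, up to sign, and almost every orbit finds one of them [2]. Such tensors have rank at most $n$, while a general tensor has rank of order $n^{d-1}$. The manuscript [7] proposed to enlarge the class by replacing bases with frames.

**Definition 1.1.** A *frame* is a finite family of unit vectors $v_1,\dots,v_N$ spanning $\mathbb R^n$. Its *redundancy* is $N/n$, its *coherence* is $\max_{i\ne j}|\langle v_i,v_j\rangle|$, and its *tensor* is $T=\sum_iv_i^{\otimes d}$. It is *tight* if $\sum_iv_iv_i^\top=\frac NnI$. A tight frame is *equiangular* (an ETF) if $|\langle v_i,v_j\rangle|$ is the same for all $i\neq j$.

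**Example 1.2.** The *Mercedes-Benz frame* in $\mathbb R^m$ is the ETF of $m+1$ vectors with pairwise inner products $-1/m$.

The planar Mercedes-Benz frame is treated in [7]. Muller, Robeva and Usevich [12] proved that generators which are eigenvectors become robust when the order is large. The other eigenvectors of Mercedes-Benz tensors, where $N=n+1$, are studied in [6, 16].

For incoherent frames of larger redundancy, the power method is understood near the generators [3]. The difficulty is to exclude *spurious* robust eigenvectors everywhere else. For $d=4$, this was done in an undercomplete range by Sanjabi et al. [14]. Qu et al. [13] did it for incoherent tight frames of redundancy up to about $3$, and left larger redundancy open. For random generators with $n\ll N\ll n^2$, Ge and Ma [8] excluded spurious local maxima only within a superlevel set. Wu and Zhou [17] showed that a random start needs polynomially many iterations when $N=n^a$ with $3/2<a<2$. To our knowledge, every earlier result that covers the whole sphere, for incoherent frames at a fixed order, has bounded redundancy.

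**Problem 1.3.** Fix $d$. How many vectors can an incoherent tight frame have if its tensor has no spurious robust eigenvectors?

By the Welch bound, a frame with $N\ge2n$ has coherence at least $(2n)^{-1/2}$. ETFs attain the Welch bound, but they never have more than $n(n+1)/2$ vectors. We show that, if the coherence may be larger by a factor $n^\varepsilon$, the answer to Problem 1.3 for even $d$ is $n^{\Theta(d)}$. Throughout, constants in $O(\cdot)$ may depend on $d$ and $\varepsilon$.

**Theorem 1.4.** *There is an absolute constant $c>0$ with the following property. Let $d\ge4$ be even and $0<\varepsilon\le1/10$. For infinitely many $n$ there is a tight frame $v_1,\dots,v_N\in\mathbb R^n$ with*
$$N\ge n^{1+c\varepsilon d},\qquad |\langle v_i,v_j\rangle|\le n^{-1/2+\varepsilon}\quad(i\ne j),$$
*whose tensor $T=\sum_iv_i^{\otimes d}$ satisfies the following.*

*(a) $T$ has rank $N$.*

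*(b) $T$ has exactly $2N$ robust eigenvectors $\pm\hat v_1,\dots,\pm\hat v_N$, and $\|\hat v_i-v_i\|=O(n^{-(d-1)/6})$. They are also exactly the local maximizers of $\sum_i\langle v_i,x\rangle^d$ on the unit sphere.*

*(c) From almost every starting point, the power method converges to one of them. The convergence is eventually linear with ratio $O(n^{-(d-2)/6})$.*

*(d) From every starting point and for $0<\delta<1$, at most $51\,d\log n$ curvature steps (Lemma 2.2), followed by $O(\log(n/\delta))$ power iterations, lead to within $\delta$ of one of them.*

*(e) Start from $u_i=\hat v_i$ and repeatedly replace all the $u_i$ by the normalizations of $(T-\sum_{j\ne i}u_j^{\otimes d})\cdot u_i^{d-1}$. Then $u_i\to v_i$ for every $i$.*

Every symmetric tensor has rank at most $n^d$, so for fixed $\varepsilon$ the exponent has the right order in $d$. Already for $d=4$ the redundancy is a positive power of $n$.

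The theorem concerns specially constructed frames. It does not settle the case of independent random generators, of exact ETFs, or of odd order. Our $c$ is very small, and we have not tried to optimize it. Independent random restarts almost surely find every $\pm\hat v_i$, but we do not bound their number. Nor do we bound the running time without curvature steps.

The frames are built from a tree of nested subspaces. Each subspace splits into smaller ones so that the power method is unstable until it has chosen among them. One split multiplies the number of vectors by $e^{\Omega(d)}$ and costs only a constant factor in dimension. Each choice leaves a small error, and the main task is to keep these errors from adding up over $\Theta(\log n)$ levels.

In Section 2 we study the power method for an arbitrary frame. In Section 3 we construct the splits, first from the Mercedes-Benz frame and then from anticommuting matrices. In Section 4 we nest them and prove Theorem 1.4.

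## 2 The tensor power method

From now on $d\ge4$ is even, $F$ is a frame in $\mathbb R^n$, and $T$ is its tensor. We write $P_U$ for the orthogonal projection onto $U$. For a subfamily $S\subset F$ put
$$\|x\|_S=\Big(\sum_{v\in S}\langle v,x\rangle^d\Big)^{1/d},\qquad f(x)=\|x\|_F^d .$$
For a unit vector $x$ define
$$M(x)=\frac1{f(x)}\sum_{v\in F}\langle v,x\rangle^{d-2}vv^\top,\qquad \kappa(x)=(d-1)\max_{u\perp x,\ \|u\|=1}u^\top M(x)u .$$

### 2.1 Convergence and curvature

The following proposition combines three known arguments: monotonicity [9], the Łojasiewicz inequality [1], and avoidance of unstable fixed points [10].

**Proposition 2.1.** *The function $f$ is nondecreasing along every orbit of $\phi$, and every orbit converges to a fixed point. For almost every starting point, the limit satisfies $\kappa\le1$.*

*Proof.* Let $\Phi(x)=T\cdot x^{d-1}$ and $x'=\phi(x)$, and let $\vartheta$ be the angle between $x$ and $x'$. Then $f(x)=\|\Phi(x)\|\cos\vartheta$. Hölder's inequality gives
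$$\|\Phi(x)\|=\langle\Phi(x),x'\rangle\le\|x\|_F^{d-1}\|x'\|_F .$$
So the analytic function $g(x)=\log(\|x\|_F/\|x\|)$ satisfies
$$g(x')-g(x)\ge-\log\cos\vartheta\ge\vartheta^2/2,\qquad\|\nabla g(x)\|=\tan\vartheta .$$
Hence $\vartheta\to0$ along an orbit, and eventually $g(x')-g(x)\ge\frac14\|\nabla g(x)\|\,\|x'-x\|$.

Near an accumulation point, with value $g_*$, the Łojasiewicz inequality says that $\|\nabla g\|\ge c_1|g_*-g|^{1-a}$ for some $c_1>0$ and $0<a\le1$. There we obtain
$$\|x'-x\|\le C\big[(g_*-g(x))^a-(g_*-g(x'))^a\big].$$
The right side telescopes. So an orbit that comes close enough to this point stays near it, has finite length, and converges to a fixed point.

Now let $x_*$ be a fixed point with $\kappa(x_*)>1$. The differential of $\phi$ there is the restriction of $(d-1)M(x_*)$ to $x_*^\perp$, which is positive semidefinite. Let $E_+$ be the sum of its eigenspaces with eigenvalue greater than $1$, and let $E_-$ be the sum of the others.

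Work in a chart, on a small closed ball $B$ around $x_*$. Suppose that the difference $\Delta$ of two points of $B$ has components with $\|\Delta_+\|\ge\|\Delta_-\|$. Then the same holds for their images, and $\|\Delta_+\|$ grows by a fixed factor greater than $1$. So the closed set of points whose orbits stay in $B$ meets each translate of $E_+$ at most once. It therefore has measure zero.

The interiors of countably many such balls cover all fixed points with $\kappa>1$. Off the hyperplanes $v^\perp$, the matrix $D\Phi$ is positive definite and $\phi$ is a local diffeomorphism. So preimages of null sets are null, which proves the last claim. ∎

**Lemma 2.2.** *Suppose that $\kappa(x)>6/5$, and let $u$ attain the maximum defining $\kappa(x)$. A **curvature step** replaces $x$ by whichever normalization of $x\pm u/\sqrt{3d}$ has the larger value of $f$. This multiplies $f$ by at least $1.01$.*

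*Proof.* The even terms of the binomial expansion are nonnegative, so
$$\tfrac12\big(f(x+\sigma u)+f(x-\sigma u)\big)\ge f(x)\big(1+\tfrac d2\sigma^2\kappa(x)\big).\tag{2.1}$$
For $\sigma^2=1/(3d)$ the last factor exceeds $6/5$. Normalizing divides $f$ by at most $e^{1/6}$, and $\frac65e^{-1/6}>1.01$. ∎

Letting $\sigma\to0$ in (2.1) also shows that $\kappa\le1$ at every local maximizer.

### 2.2 Nearly stable points

Call a unit vector $x$ *nearly stable* if $\kappa(x)\le6/5$. It need not be an eigenvector. Fix such an $x$, and put
$$s=\frac6{5(d-1)}\le\frac25,\qquad\pi(S)=\frac{\|x\|_S^d}{f(x)},\qquad z(S)=\frac1{f(x)}\sum_{v\in S}\langle v,x\rangle^{d-1}v .$$
Thus $\pi$ is a probability measure on $F$. Draw $v$ from $\pi$ and set $\xi=v/\langle v,x\rangle$. Then $\langle\xi,x\rangle=1$, $\mathbb E\,\xi\xi^\top=M(x)$, and $z(S)=\mathbb E[\xi\mathbf 1_S]$.

Since $\langle\xi-x,u\rangle=\langle\xi,\,u-\langle u,x\rangle x\rangle$, near stability says that
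$$\mathbb E\langle\xi-x,u\rangle^2\le s\big(\|u\|^2-\langle u,x\rangle^2\big)\qquad\text{for all }u\in\mathbb R^n.\tag{2.2}$$
By Cauchy–Schwarz, $\|z(S)-\pi(S)x\|^2\le s\,\pi(S)$. Therefore
$$\|z(S)\|\le\pi(S)+\sqrt{s\,\pi(S)}\le2.\tag{2.3}$$

The next lemma says that a subspace which carries some of the mass, and feels little pull from the other vectors, carries most of the mass.

**Lemma 2.3.** *Let $S\subset F$ lie in a subspace $U$, and let $t=\|P_Ux\|^2$.*

*(i) We have $\pi(S)(1-t)\le st$. In particular, $t>1/3$ if $\pi(S)\ge1/4$.*

*(ii) If $\pi(S)\ge1/4$ and $\|P_Uz(F\setminus S)\|\le1/200$, then $\pi(S)\ge3/4$.*

*Proof.* Let $y=P_Ux$. By (2.2), $\mathbb E\langle\xi-x,y\rangle^2\le st(1-t)$. On $S$ we have $\langle\xi-x,y\rangle=1-t$, and (i) follows.

For (ii), put $\alpha=\pi(S)$ and $\beta=1-\alpha$. Then
$$\beta t=\langle z(F\setminus S),y\rangle-\mathbb E\big[\langle\xi-x,y\rangle\mathbf 1_{F\setminus S}\big]\le\frac{\sqrt t}{200}+\sqrt{\beta st(1-t)} .$$
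Divide by $t$ and use (i) to get $\beta\le\frac1{100}+s\sqrt{\beta/\alpha}$. If $\alpha<3/4$, multiplying by $\sqrt{\alpha/\beta}\le\sqrt3$ gives
$$\frac{\sqrt3}4\le\sqrt{\alpha\beta}\le\frac{\sqrt3}{100}+\frac25,$$
which is false. ∎

## 3 Splitting a subspace

We look for tight fusion frames, in the sense of [5], that force a nearly stable point to prefer one of their subspaces.

**Definition 3.1.** An *$(m,K)$-splitter* for order $d$ is a family of subspaces $W_1,\dots,W_K\subset\mathbb R^\ell$ of dimension $\ell/m$, where $m\geq 2$ is an integer, with the following two properties.

(S1) $\sum_aP_{W_a}=\frac KmI$ and $K\le m^{d/3}$.

(S2) Let $F$ be any frame in $\mathbb R^n$. Let $Q:\mathbb R^\ell\otimes\mathbb R^{\ell'}\to\mathbb R^n$ be a linear isometric embedding, and put $U_a=Q(W_a\otimes\mathbb R^{\ell'})$. Let $F_a\subset U_a$ be disjoint subfamilies of $F$. If $x$ is nearly stable and $\sum_a\pi(F_a)\ge3/4$, then some index $a$ satisfies
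$$\pi(F_a)\ge\frac14,\qquad\Big\|P_{U_a}z\Big(\bigcup_{b\ne a}F_b\Big)\Big\|\le10^{-3}.$$

### 3.1 The Mercedes-Benz splitter

**Lemma 3.2.** *For $m\ge4\cdot10^6$, the lines of the Mercedes-Benz frame in $\mathbb R^m$ form an $(m,m+1)$-splitter for every even $d\ge4$.*

*Proof.* Property (S1) is clear. For (S2), write $\pi_a=\pi(F_a)$ and $t_a=\|P_{U_a}x\|^2$. We have $\sum_a\pi_a\ge3/4$ and $\sum_at_a\le9/8$, and $\pi_a=0$ whenever $t_a=0$. So some $a$ has $\pi_a\ge\frac23t_a>0$. Lemma 2.3(i) gives $1-t_a\le\frac32s\le\frac35$. Hence $\pi_a\ge4/15>1/4$.

For $b\ne a$ we have $z(F_b)\in U_b$ and $\|P_{U_a}P_{U_b}\|=1/m$. By (2.3), the norm in (S2) is at most
$$\frac1m\sum_{b\ne a}\big(\pi_b+\sqrt{\pi_b}\big)\le\frac{1+\sqrt m}m\le10^{-3}.\qquad∎$$

### 3.2 Splitters in higher order

For large $d$ we need exponentially many subspaces, with $m$ independent of $d$. We use the classical construction of isoclinic subspaces from anticommuting matrices; see [11]. Its useful feature here is that exponentially many projections lie in a low-dimensional space of operators. A few applications of (2.2) then test all of them at once.

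We will use the standard bound $\mathbb P(\theta_1>t)\le e^{-rt^2/2}$, where $t>0$ and $\theta$ is uniform on the unit sphere of $\mathbb R^r$ [4].

**Lemma 3.3.** *For every integer $q\ge1$ and every even $d\ge10^6q$, there is a $(2^q,K)$-splitter with*
$$\frac d{16\cdot10^6}\le\log K\le d .$$

*Proof.* Let $r=\lfloor10^{-6}d/q\rfloor$. Take a maximal set $\mathcal C=-\mathcal C$ of unit vectors in $\mathbb R^r$ with pairwise inner products at most $1/2$. Maximality and the bound above give $|\mathcal C|\ge e^{r/8}$. Comparing volumes gives $|\mathcal C|\le3^r$.

With $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, put
$$\Gamma_j=Z^{\otimes(j-1)}\otimes X\otimes I_2^{\otimes(r-j)},\qquad\Gamma(a)=\sum_{j=1}^ra_j\Gamma_j .$$
The $\Gamma_j$ are symmetric, traceless, anticommuting involutions. So for a unit vector $a$, the matrix $\Pi_a=\frac12(I+\Gamma(a))$ is an orthogonal projection of half rank.

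Our subspaces are the ranges of $\Pi_{a^1}\otimes\dots\otimes\Pi_{a^q}$, labelled by $(a^1,\dots,a^q)\in\mathcal C^q$. Since $\mathcal C=-\mathcal C$, we have $\sum_a\Pi_a=\frac12|\mathcal C|\,I$. Together with $e^{qr/8}\le K\le3^{qr}$, this gives (S1) and the bounds on $\log K$.

For (S2), fix $i\le q$. Let $\Gamma_j$ act on the $i$-th tensor factor, transport it by $Q$, and extend it by zero to $\mathbb R^n$. Define $b,\zeta\in\mathbb R^r$ by
$$b_j=\langle x,\Gamma_jx\rangle,\qquad\zeta_j=\langle\xi-x,\Gamma_jx\rangle .$$
Then $\|b\|\le1$, because $\|\Gamma(a)\|\le1$ for all unit $a$. Also $\mathbb E\|\zeta\|^2\le rs$ by (2.2).

If $v$ belongs to a subfamily whose $i$-th label is $a$, then $\Gamma(a)\xi=\xi$. Hence
$$\langle a,\zeta\rangle=1-\langle a,b\rangle .$$
Let $a_*^i$ maximize $\langle a,b\rangle$ over $\mathcal C$. Any other $a\in\mathcal C$ has $2\langle a,b\rangle\le\|a+a_*^i\|\le\sqrt3$, and the last display then gives $\|\zeta\|\ge1/8$. By Markov's inequality, the subfamilies whose $i$-th label is not $a_*^i$ have total mass at most $64rs$.

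Now sum over $i$. All subfamilies other than the one labelled $(a_*^1,\dots,a_*^q)$ have total mass at most $64qrs<2\cdot10^{-4}$. Since $s<2\cdot10^{-6}$, (2.3) gives (S2). ∎

## 4 Decomposing tensors into nested frames

### 4.1 The construction

We need two results from high-dimensional probability.

**(P1)** [15, Theorem 7.7.1]. Let $B\subset\mathbb R^D$ be bounded, and let $E$ be a uniformly random subspace of dimension $D'$. With probability at least $1-2e^{-D'}$,
$$\operatorname{diam}(P_EB)\le C_0\Big(\mathbb E\sup_{z\in B}\langle\theta,z\rangle+\sqrt{D'/D}\,\operatorname{diam}B\Big).$$
Here $\theta$ is uniform on the unit sphere and $C_0\ge1$ is absolute.

**(P2)** [15, Theorems 5.1.4 and 2.6.2]. Let $H$ be the average of $K$ functions, each $1$-Lipschitz, of independent uniform unit vectors in $\mathbb R^D$. Then $\mathbb P(|H-\mathbb EH|>\delta)\le2e^{-c_0KD\delta^2}$, where $c_0>0$ is absolute.

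We now choose a splitter and a number $0<\gamma\le1$ such that
$$m\ge(12000\,C_0/\gamma)^6.\tag{4.1}$$
Let $d_0$ be a sufficiently large absolute constant.

- If $d\ge d_0$, put $\gamma=10^{-5}$ and use Lemma 3.3, with the least $m=2^q$ satisfying (4.1).
- If $d<d_0$, put $\gamma=d_0^{-1/2}$ and use Lemma 3.2, with the least $m$ satisfying (4.1).

In the first case $m$ depends on neither $d$ nor $d_0$, and $\log K$ grows linearly in $d$. The second case covers finitely many orders and has $K>m$. So there is an absolute $c>0$ such that always
$$K/m\ge m^{2cd}.\tag{4.2}$$

Fix $d$ and $\varepsilon$, and let $k$ be a large integer. Put
$$n_0=\ell\big\lceil m^{k(1/\varepsilon-1)}\big\rceil,\qquad n_h=m^hn_0,\qquad N_h=K^hn_0,\qquad n=n_k,\qquad N=N_k .$$
Then $n^{\varepsilon/2}\le m^k\le n^\varepsilon$. By (4.2) and (S1),
$$n^{c\varepsilon d}\le N/n\le n^{(d-3)/30}.\tag{4.3}$$

Consider the complete $K$-ary tree whose root has height $k$ and whose leaves have height $0$. To each node $\nu$ of height $h$ we attach a subspace $U_\nu$ of dimension $n_h$, starting with $\mathbb R^n$ at the root. Given $U_\nu$, choose a uniformly random linear isometry $Q_\nu:\mathbb R^{n_h}\to U_\nu$, with fresh randomness at every node.

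- If $h\ge1$, the children of $\nu$ receive the subspaces $Q_\nu(W_a\otimes\mathbb R^{n_h/\ell})$.
- If $h=0$, the images of the standard basis vectors under $Q_\nu$ become frame vectors.

Let $F_\nu$ be the family of the $N_h$ frame vectors below $\nu$, and let $F$ be the family at the root. Write $P_\nu=P_{U_\nu}$. By (S1) and induction,
$$\sum_{v\in F_\nu}vv^\top=\frac{N_h}{n_h}P_\nu,$$
so $F$ is a tight frame. For a node $\omega$ other than the root, let $S_\omega$ be the union of the families of its siblings. Finally, put
$$\mu=n^{-1/2+\varepsilon},\qquad\Lambda_h=\gamma\,N_h^{1/d}\sqrt{d/n_h}.$$

**Lemma 4.1.** *With probability tending to $1$ as $k\to\infty$, the following hold.*

*(i) The coherence of $F$ is at most $\mu$.*

*(ii) If $\nu$ has height $h\ge1$, then $\|y\|_{F_\nu}\ge\Lambda_h\|y\|$ for all $y\in U_\nu$.*

*(iii) Let $\nu$ have height $h$. Let $\omega$ be an ancestor of $\nu$ other than the root, of height $h+i$ with $i\ge4$. If $z=\sum_{v\in S_\omega}c_vv$ satisfies $\|z\|\le2$ and $\|(c_v)\|_{d/(d-1)}\le2/\Lambda_{h+1}$, then*
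$$\|P_\nu z\|\le6C_0\gamma^{-1}m^{-(i-3)/6}.$$

*Proof.* There are only polynomially many pairs of vectors and pairs of nodes, and $n_0\ge n^{1-\varepsilon}$. So union bounds finish each of the arguments below.

(i) Vectors from the same leaf are orthogonal. If $v,w$ come from different leaves, condition on all choices except the one made at the leaf of $v$. Then $v$ is uniform on the unit sphere of a space of dimension $n_0$, so
$$\mathbb P(|\langle v,w\rangle|>\mu)\le2e^{-n_0\mu^2/2}\le2e^{-n^\varepsilon/2}.$$

(ii) Tightness and Jensen's inequality give $\|y\|_{F_\nu}\ge N_h^{1/d}n_h^{-1/2}\|y\|$. This suffices when $d<d_0$, so assume $d\ge d_0$.

The claim passes from the children $\nu'$ of a node to the node itself. Indeed, by (S1) and Jensen's inequality,
$$\|y\|_{F_\nu}^d\ge\Lambda_{h-1}^d\sum_{\nu'}\|P_{\nu'}y\|^d\ge\Lambda_{h-1}^dKm^{-d/2}\|y\|^d=\Lambda_h^d\|y\|^d .$$
So we may take $h=1$. Condition on $U_\nu$ and the subspaces of its children. Put
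$$\tau^2=\tfrac15\log K,\qquad\tau'=\tau/\sqrt{2m},\qquad\delta=e^{-2\tau^2}.$$
By the choice of $d_0$, we may assume that $\tau$ is large in terms of $m$. On the unit sphere of $U_\nu$, consider
$$H(y)=\frac1{N_1}\sum_{v\in F_\nu}\big(\sqrt{n_0}\,|\langle v,y\rangle|-\tau'\big)_+ .$$
By tightness, $H$ is $1$-Lipschitz in $y$.

For fixed $y$, the coordinates of $P_{\nu'}y$ in the basis of the child $\nu'$ form the vector $\|P_{\nu'}y\|\,\theta$. Here $\theta$ is a uniform unit vector in $\mathbb R^{n_0}$, and these vectors are independent for different children. So (P2) applies to $H(y)$ with $D=n_0$.

The numbers $\|P_{\nu'}y\|^2\le1$ have average $1/m$. Hence at least a fraction $1/(2m)$ of them are at least $1/(2m)$, and
$$\mathbb EH(y)\ge(2m)^{-3/2}\,\mathbb P\big(\sqrt{n_0}|\theta_1|\ge\tau+1\big)\ge(2m)^{-3/2}e^{-\tau^2}\ge3\delta .$$
The middle inequality holds for large $k$ because $\sqrt{n_0}\,\theta_1$ tends to a standard Gaussian.

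Apply (P2) on a $\delta$-net of size at most $(3/\delta)^{mn_0}$. The quantity $K\delta^2=e^{\tau^2}$ is much larger than $m\log(3/\delta)$. So, with probability at least $1-2e^{-n_0}$, we have $H\ge2\delta$ on the net, and hence $H\ge\delta$ on the whole sphere.

Finally, $(a-\tau')_+\le a^d/(\tau')^{d-1}$ for $a\ge0$, and $\delta/\tau'\ge e^{-3\tau^2}\ge e^{-3d/5}$. Therefore every unit $y\in U_\nu$ satisfies
$$\|y\|_{F_\nu}\ge N_1^{1/d}\frac{\tau}{\sqrt{2n_1}}\,e^{-3/5}\ge\frac16N_1^{1/d}\sqrt{\frac{\log K}{n_1}}\ge\Lambda_1 .$$

(iii) Condition on all choices made outside the subtree rooted at $\omega$. This fixes $U_\omega$ and $S_\omega$. By rotation invariance, $U_\nu$ is then a uniformly random subspace of $U_\omega$.

Let $B\subset U_\omega$ be the set of all $P_\omega z$, with $z$ as in the statement. It contains $0$ and has diameter at most $4$. For $\theta$ uniform on the unit sphere of $U_\omega$, every unit vector $v$ satisfies $\mathbb E\langle v,\theta\rangle^d\le(d/n_{h+i})^{d/2}$. By Hölder's inequality and (S1),
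$$\mathbb E\sup_{z\in B}\langle\theta,z\rangle\le\frac{2\,\mathbb E\|\theta\|_{S_\omega}}{\Lambda_{h+1}}\le\frac{2N_{h+i+1}^{1/d}\sqrt{d/n_{h+i}}}{\Lambda_{h+1}}=\frac2\gamma K^{i/d}m^{-(i-1)/2}\le\frac2\gamma m^{-(i-3)/6}.$$
Now apply (P1), with $D'/D=m^{-i}$. ∎

The factor $\sqrt d$ in (ii) cancels the one in the proof of (iii). This is what allows $m$ to be independent of $d$.

From now on, $k$ is large and $F$ is a fixed frame with these three properties. Put $\eta=n^{-1/6}$. Tightness, (4.3) and $\mu\le n^{-2/5}$ give
$$\|v\|_{F\setminus\{v\}}^d\le\mu^{d-2}\frac Nn\le\eta^d\quad(v\in F),\qquad\text{and}\qquad N\mu^{d-1}\le\eta.\tag{4.4}$$

### 4.2 Locating the nearly stable points

**Proposition 4.2.** *For every nearly stable $x$ there is a vector $v\in F$ with $\pi(\{v\})\ge3/4$. Moreover, $x$ is proportional to $v+e$, where $e\perp v$ and $\|e\|^2\le8/15$.*

*Proof.* We construct a path $\nu_k,\nu_{k-1},\dots,\nu_0$ from the root to a leaf such that
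$$\pi(F_{\nu_j})\ge3/4\quad(j\le k),\qquad\|P_{\nu_j}z(S_{\nu_j})\|\le10^{-3}\quad(j<k).\tag{4.5}$$
The root has mass $1$. Suppose that the path has reached $\nu_{h+1}$. By (S2), there is a child $\nu_h$ that satisfies the second inequality and has $\pi(F_{\nu_h})\ge1/4$. We must improve $1/4$ to $3/4$.

The family $F\setminus F_{\nu_h}$ is the disjoint union of the $S_{\nu_j}$ with $h\le j<k$. We bound the contribution of each to $P_{\nu_h}z(F\setminus F_{\nu_h})$.

*Near levels.* Since $U_{\nu_h}\subset U_{\nu_j}$, the indices $j\le h+3$ contribute at most $4\cdot10^{-3}$ in total, by (4.5).

*Far levels.* Lemma 2.3(i) gives $\|P_{\nu_{h+1}}x\|\ge1/2$. Hence $\|x\|_F\ge\Lambda_{h+1}/2$ by Lemma 4.1(ii). The coefficients $c_v=\langle v,x\rangle^{d-1}/f(x)$ of $z(S_{\nu_j})$ therefore satisfy
$$\|(c_v)\|_{d/(d-1)}\le1/\|x\|_F\le2/\Lambda_{h+1}.$$
By (2.3), Lemma 4.1(iii) and (4.1), the indices $j\ge h+4$ contribute at most
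$$6C_0\gamma^{-1}\sum_{i\ge4}m^{-(i-3)/6}\le12C_0\gamma^{-1}m^{-1/6}\le10^{-3}.$$

Altogether $\|P_{\nu_h}z(F\setminus F_{\nu_h})\|\le1/200$, however many levels there are. Lemma 2.3(ii) gives $\pi(F_{\nu_h})\ge3/4$, which completes the induction.

The family $F_{\nu_0}$ is orthonormal. The first paragraph of the proof of Lemma 3.2, applied to its lines, yields $v\in F_{\nu_0}$ with $\pi(\{v\})\ge1/4$. Then $\|x\|_F\ge|\langle v,x\rangle|\ge1/2$. Hölder's inequality and (4.4) give
$$|\langle z(F\setminus\{v\}),v\rangle|\le\frac{\|v\|_{F\setminus\{v\}}}{\|x\|_F}\le2\eta\le\frac1{200}.$$
So $\pi(\{v\})\ge3/4$ by Lemma 2.3(ii). With $t=\langle v,x\rangle^2$, Lemma 2.3(i) now gives $\|e\|^2=(1-t)/t\le\frac43s\le\frac8{15}$. ∎

By Lemma 2.2, a global maximizer of $f$ on the sphere is nearly stable. There $f=\langle v,x\rangle^d/\pi(\{v\})\le4/3$. Together with tightness and Jensen's inequality, this gives
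$$Nn^{-d/2}\le f(x)\le4/3\qquad\text{for all unit }x.\tag{4.6}$$

### 4.3 Proof of tensor power method convergence

We first study the iteration near a frame vector. For $v\in F$, define its *cap* to be the set of normalizations of the vectors $v+e$ with $e\perp v$ and $\|e\|^2\le8/15$.

**Lemma 4.3.** *All orbits starting in the cap of $v$ converge to one point $\hat v$, and $\|\hat v-v\|=O(\eta^{d-1})$. After $O(\log n)$ iterations, the convergence is linear with ratio $O(\eta^{d-2})$.*

*Proof.* Write $T\cdot(v+e)^{d-1}=v+\Psi(e)$, where $\Psi$ collects the terms from $F\setminus\{v\}$. By (4.4) and (4.6),
$$\|v+e\|_{F\setminus\{v\}}\le(4/3)^{1/d}(\|e\|+\eta).$$
Hölder's inequality then gives, on the cap,
$$\|\Psi(e)\|\le\tfrac43(\|e\|+\eta)^{d-1},\qquad|\langle\Psi(e),v\rangle|\le2\eta,\qquad\|D\Psi(e)\|\le\tfrac43(d-1)(\|e\|+\eta)^{d-2}.$$
In the coordinate $e$, the power iteration is
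$$\psi(e)=\frac{P_{v^\perp}\Psi(e)}{1+\langle\Psi(e),v\rangle}.$$
Since $\frac43\cdot\frac8{15}<\frac34$, for large $n$ we have $\|\psi(e)\|\le\frac34(\|e\|+\eta)$. So the cap is invariant, and the $j$-th iterate has norm at most $3\eta+(3/4)^j$.

After $O(\log n)$ iterations, the orbit therefore lies in the invariant ball $\|e\|\le4\eta$. On that ball, $\|\psi\|=O(\eta^{d-1})$ and $\|D\psi\|=O(\eta^{d-2})$. The contraction principle finishes the proof. ∎

*Proof of Theorem 1.4.* The size and the coherence of $F$ are given by (4.3) and Lemma 4.1(i).

(a) Flatten $T$ into the matrix $\sum_iv_i^{\otimes d/2}(v_i^{\otimes d/2})^\top$. The rank of this matrix is a lower bound for the rank of $T$. So it suffices to show that the tensors $v_i^{\otimes d/2}$ are linearly independent.

For $d\ge6$, their Gram matrix is strictly diagonally dominant, because
$$\sum_{j\ne i}|\langle v_i,v_j\rangle|^{d/2}\le\mu^{d/2-2}\,\frac Nn\le n^{(21-5d)/30}<1 .$$

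For $d=4$, the splitter comes from a Mercedes-Benz frame $w_1,\dots,w_{m+1}$. In the coordinates given by $Q_\nu$, a linear relation among the $vv^\top$ with $v\in F_\nu$ reads $\sum_aw_aw_a^\top\otimes A_a=0$, with one term for each child. The matrices $w_aw_a^\top$ are independent, since their Gram matrix is $(1-m^{-2})I+m^{-2}\mathbf 1\mathbf 1^\top$. So every term vanishes. By induction the relation reduces to relations within single leaves, where the vectors are orthonormal.

(b), (c) By Lemma 4.3, and because $\phi$ is odd, the points $\pm\hat v_i$ are robust eigenvectors. They are distinct by incoherence. They are local maximizers because $f$ is nondecreasing along the nearby orbits that converge to them.

Conversely, a fixed point with $\kappa\le1$ lies, up to sign, in a cap by Proposition 4.2. It is therefore one of the $\pm\hat v_i$. This applies to every local maximizer. By Proposition 2.1 it also applies to the limit of almost every orbit. A robust eigenvector attracts a set of positive measure, so there are no other robust eigenvectors. The error bound and the rate come from Lemma 4.3.

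(d) Take curvature steps for as long as $\kappa>6/5$. By Lemma 2.2 and (4.6), their number is at most
$$\frac{\log n^{d/2}}{\log1.01}\le51\,d\log n .$$
The final point is nearly stable, so Proposition 4.2 and Lemma 4.3 apply to it.

(e) This refinement follows the idea of the residual-removal step in [3]. Suppose that $\|u_j-v_j\|\le\delta\le\mu$ for all $j$. By (b), this holds at the start. The vector to be normalized is
$$\langle v_i,u_i\rangle^{d-1}v_i+\sum_{j\ne i}\big(\langle v_j,u_i\rangle^{d-1}-\langle u_j,u_i\rangle^{d-1}\big)v_j+\sum_{j\ne i}\langle u_j,u_i\rangle^{d-1}(v_j-u_j).$$
All inner products in the two sums are at most $3\mu$ in absolute value. So the coefficients in the first sum are $O(\mu^{d-2}\delta)$, and by tightness that sum has norm $O(Nn^{-1/2}\mu^{d-2}\delta)$. The second sum has norm $O(N\mu^{d-1}\delta)$.

Since $n^{-1/2}\le\mu$, both norms are $O(\eta\delta)$ by (4.4). The coefficient of the first term is $1-o(1)$. Each round therefore multiplies the error bound by $O(\eta)$, and $u_i\to v_i$. ∎
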